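\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\usepackage{enumitem}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FEr}{\mathcal F_{\mathrm{Er}}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{The entropy cost of Kullback--Leibler approximation\\ by finite Gaussian mixtures}
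\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the Shannon entropy of the weights of a finite Gaussian mixture must be if the mixture is to approximate a density $f$ on $\R^d$ within $\eps$ in Kullback--Leibler (KL) divergence. This entropy cost stays bounded as $\eps\to0$ if and only if $f$ has finite second moment, dominates a multiple of a Gaussian density, and satisfies a Dini condition on its local lower envelopes. The cost then converges to the least weight entropy of an exact representation of $f$ as a countable Gaussian mixture. Without the Gaussian minorant, the cost is at most $\frac d2\log\log(1/\eps)+O(1)$, with equality for compactly supported targets, however smooth. Under the moment and Dini conditions, one tail functional determines the cost up to an additive constant when $d=1$, and up to a further factor $d$ in general. For every log-concave density and every $\eps\le1/e$, we express the cost through the volume of an explicit convex body, with an additive error that depends only on $d$. Counterexamples show that the factor $d$ is sharp and that, without the Dini condition, the cost can grow arbitrarily fast.
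\end{abstract}

\medskip
\noindent\textbf{Keywords.} Gaussian mixtures; Kullback--Leibler divergence; effective number of components; erosion entropy; log-concave densities

\section{Introduction}\label{sec:intro}

A finite Gaussian mixture model (GMM) on $\R^d$ has a density
\[
g(x)=\sum_{j=1}^m\pi_j\,\varphi(x;\mu_j,\Sigma_j),
\]
where $\pi=(\pi_j)$ is a probability vector and $\varphi(\cdot;\mu,\Sigma)$ is the normal density with mean $\mu$ and covariance $\Sigma\succ0$. Its complexity is usually measured by $m$. This count gives a component of negligible weight the same importance as one that carries half of the mass. A measure that takes the weights into account is
\[
H(\pi)=\sum_j\pi_j\log\frac1{\pi_j}.
\]
It is the rate at which the latent labels can be encoded, and $e^{H(\pi)}$ is the effective number of components in the sense of \citet{Hill1973}. For a target density $f$ and $\eps>0$, we define the \emph{entropy cost}
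\begin{equation}\label{eq:cost}
\HH_\eps(f)=\inf\Big\{H(\pi):\ g=\sum_{j=1}^m\pi_j\varphi(\cdot;\mu_j,\Sigma_j),\ m\in\mathbb N,\ \KL(f\|g)\le\eps\Big\},
\end{equation}
where $\KL(f\|g)=\int f\log(f/g)\dd x$ is the Kullback--Leibler (KL) divergence and $\inf\varnothing=\infty$. We write $\HH_0(f)$ for the infimum of $H(\pi)$ over all finite or countable Gaussian mixtures that equal $f$ almost everywhere.

The cost is finite for every $\eps>0$ exactly when $f$ is KL-approximable by finite GMMs. \citet{Nguyen2026} shows that this requires a finite second moment, and that the moment condition suffices on two classes. The first consists of continuous positive densities with $\int f\log_+f<\infty$. The second extends a theorem of \citet{NoretsPelenis2012}. It compares $f$ with its infimum over nearby cubes, whose side $r_\ell$ may vary between pieces of mass $p_\ell$, subject to $\sum_\ell p_\ell\log_+(1/r_\ell)<\infty$. This sum has the form of a mean code length, since locating a point to within $r_\ell$ takes about $d\log(1/r_\ell)$ nats. It suggests the question studied here. Which densities can be approximated arbitrarily well with labels of bounded entropy, and how fast must the entropy grow for the others?

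Most quantitative work on mixture approximation counts components; see \citet{LiBarron2000} and \citet{KruijerRousseauvdV2010}, and, for location mixtures, \citet{WuVerdu2010} and \citet{MaWuYang2024}. We know of two lines of work that use the entropy of the label. The first concerns the Gaussian channel with an entropy-constrained input. There the target is a univariate Gaussian, all components share a prescribed smaller variance, and the arguments of the divergence are reversed. Using bounds of \citet{CalmonPolyanskiyWu2018}, \citet[Proposition~2]{GirishShamaiTelatar2025} show that the error is doubly exponentially small in the entropy. The cost in that problem therefore has order $\log\log(1/\eps)$, with upper and lower constants that differ by a factor of four. In the second line, \citet{LiElGamal2017} decompose a density exactly into uniform distributions on dyadic cubes and bound the entropy of the label by a quantity they call erosion entropy. They use this to determine the exact common information of log-concave laws up to a dimensional constant. Our regularity condition is a version of their finiteness condition. Their construction does not carry over to Gaussian components, because every such component puts mass everywhere and alters the remainder at all locations and scales. To our knowledge, \eqref{eq:cost} has not been studied before.

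This paper makes four contributions. First, we characterise bounded cost among all densities. Let $f_r(x)$ be the essential infimum of $f$ over the ball of radius $r$ about $x$. Theorem~\ref{thm:bounded} states that $\sup_{\eps>0}\HH_\eps(f)<\infty$ if and only if
\begin{equation}\label{eq:three}
\int\|x\|^2f\dd x<\infty,\qquad
\int_0^1\!\!\int(f-f_r)\dd x\,\frac{\mathrm dr}{r}<\infty,\qquad
f\ge e^{-\beta(1+\|\cdot\|^2)}\ \text{a.e.\ for some }\beta\ge1.
\end{equation}
In that case $\HH_\eps(f)\uparrow\HH_0(f)$. Thus the Laplace and logistic densities can be approximated to any accuracy with a bounded effective number of components.

Second, we find the rate of growth when the last condition in \eqref{eq:three} is dropped. Let $\beta_\eps(f)$ be the least $\beta\ge1$ for which that condition holds up to an excess mass of $\eps$. Under the first two conditions, Theorem~\ref{thm:erosion} gives
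\[
\tfrac12\log\beta_\eps(f)-O(1)\le\HH_\eps(f)\le\tfrac d2\log\beta_\eps(f)+O(1).
\]
If $f$ also has compact support, then the least effective number of components has exact order $\{\log(1/\eps)\}^{d/2}$ (Theorem~\ref{thm:compact}). The order is the same for a uniform density on a cube and for a $C^\infty$ density.

Third, for log-concave targets we determine the cost in every dimension, uniformly in $f$ and $\eps$ (Theorem~\ref{thm:logconcave}). Up to a factor depending only on $d$, the least effective number of components is the reciprocal of the largest weight with which a single Gaussian fits under $f$, again allowing an excess mass of $\eps$. That weight can be read off from the level sets of $f$. For example,
\[
f(x)\propto\exp\Big(-\sum_{i=1}^d|x_i|^{p_i}\Big),\ p_i\ge1,
\quad\text{has}\quad
\HH_\eps(f)=\sum_{i=1}^d\Big(\frac12-\frac1{p_i}\Big)_+\log\log\frac1\eps+O(1).
\]

Fourth, we show that both constants in Theorem~\ref{thm:erosion} are attained, and that the cost can grow arbitrarily fast for a continuous density lying between two multiples of a Gaussian.

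All upper bounds come from one meta theorem, which builds an exact countable mixture by subtracting Gaussians at geometrically decreasing scales. Positive series of kernels are a classical subject; see \citet{HaymanLyons1990} for Poisson kernels. It is also known that infinite location-scale Gaussian mixtures have many representations; see \citet{Teicher1960} and \citet{NguyenNguyen2026}. What the meta theorem adds is control of the entropy with the correct leading term.

Section~\ref{sec:notation} introduces the lower envelopes that we use. Section~\ref{sec:meta} contains the general tools for lower and upper bounds, and Section~\ref{sec:classes} applies them. The counterexamples are in Section~\ref{sec:counter}, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app} states the standard facts that the proofs use.

\section{Notation and technical preliminaries}\label{sec:notation}

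Lebesgue measure is $\lambda$, the closed Euclidean ball of radius $R$ about the origin is $B_R$, and $V_d=\lambda(B_1)$. For a matrix, $|A|$ is the determinant and $\|A\|$ the operator norm. We put $t_+=\max\{t,0\}$, $\log_+t=(\log t)_+$, $\varphi=\varphi(\cdot;0,I_d)$ and $m_2(f)=\int\|x\|^2f\dd x$. The floor of a vector is taken coordinatewise, and $H$ also denotes the entropy of a discrete random variable. Positive constants $c,C$ depend only on $d$, while $C_f$ may also depend on $f$. They may change from line to line.

A \emph{mixture} is a finite or countable sum $g=\sum_j\pi_j\gamma_j$, with $\pi_j>0$, $\sum_j\pi_j=1$ and $\gamma_j=\varphi(\cdot;\mu_j,\Sigma_j)$. The smallest and largest eigenvalues of $\Sigma_j$ are $\underline\sigma_j^2$ and $\overline\sigma_j^2$. For $\eps\ge0$, the cost $\HH_\eps$ is invariant under invertible affine changes of variable. We let $\mathcal F_0$ be the class of densities with $m_2(f)<\infty$ and $\int f\log_+f\dd x<\infty$.

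\begin{definition}[Lower envelopes]
Let $u\ge0$ be integrable, let $r,s>0$, and let $A\succ0$. Define
\[
u_r(x)=\essinf_{\|y-x\|<r}u(y),
\qquad
T^A_su(x)=\essinf_{y\in\R^d}\,u(y)\,e^{s\|A(y-x)\|^2},
\]
and
\[
\omega_u(r)=\int(u-u_r)\dd x,\qquad
\mathsf E(u)=\int_0^1\omega_u(r)\frac{\mathrm dr}{r},\qquad
\mathsf G_A(u)=\sum_{k\ge0}\int\big(u-T^A_{4^k}u\big)\dd x .
\]
We abbreviate $T_s=T_s^{I_d}$ and $\Delta(u;s)=\int(u-T_su)\dd x$.
\end{definition}

We call $\mathsf E(u)$ the \emph{erosion integral}. Up to the base of the logarithm, it is the small-scale part of the erosion entropy of \citet{LiElGamal2017}, applied to the hypograph of $u$ and a horizontal ball. The number $T^A_su(z)$ is the height of the tallest bell of the given shape, centred at $z$, that fits under $u$. In particular, for each $z$,
\begin{equation}\label{eq:bell}
T^A_su(z)\,e^{-s\|A(y-z)\|^2}\le u(y)\qquad\text{for almost every }y.
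\end{equation}
Its logarithm is the envelope of $\log u$ in the sense of \citet{Moreau1965}.

Both envelopes are finite, monotone in $u$ and positively homogeneous. They are upper semicontinuous by Fatou's lemma, and they are at most $u$ at its Lebesgue points. If $b(x)=ae^{-\beta\|x\|^2}$ and $s>\beta$, completing the square gives $T_sb(x)=ae^{-\beta s\|x\|^2/(s-\beta)}$. Hence
\begin{equation}\label{eq:gaussenv}
\Delta(b;s)\le\frac{d\beta}{s}\int b\dd x,
\end{equation}
and this bound is trivial when $s\le\beta$. If $v=\max\{f,b\}$, then $T_s^Av\ge T_s^Ab$, so
\begin{equation}\label{eq:maxenv}
\int(v-T^A_sv)\dd x\le\int(f-T^A_sv)_+\dd x+\int(b-T^A_sb)\dd x.
\end{equation}

\section{Necessary bounds on the components and a meta theorem}\label{sec:meta}

The results of this section do not depend on a particular class of targets. We first record what a small divergence forces on the individual components. We then construct mixtures of small entropy.

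\subsection{Constraints on the components}

\begin{lemma}[Excess mass]\label{lem:leak}
If $f$ and $g$ are densities with $\KL(f\|g)\le\eps$, then
\[
\int(g/2-f)_+\dd x\le\eps
\qquad\text{and}\qquad
\int_{\{g>4f\}}g\dd x\le4\eps.
\]
\end{lemma}

\begin{proof}
The function $a\log(a/b)-a+b$ is nonnegative. Applying this with $b/2$ in place of $b$ shows that it is also at least $b/2-a\log2\ge b/2-a$. Put $a=f(x)$ and $b=g(x)$ and integrate to obtain the first bound. The second follows because $g/2-f\ge g/4$ on $\{g>4f\}$.
\end{proof}

For a component of a mixture, set
\[
\kappa_j=2+\|\mu_j\|+\overline\sigma_j+\pi_j|\Sigma_j|^{-1/2}.
\]
This number is large when the component is distant, wide or tall. By definition,
\begin{equation}\label{eq:kappa}
\pi_j\le\kappa_j\overline\sigma_j^{\,d}
\qquad\text{and}\qquad
\pi_j\le\kappa_j^d\,\underline\sigma_j.
\end{equation}

\begin{lemma}[Typical components]\label{lem:typical}
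Let $f\in\mathcal F_0$ and $\eps\ge0$, and let $g=\sum_j\pi_j\gamma_j$ be a mixture with $\KL(f\|g)\le\eps$. There is a set $\mathcal J$ of indices such that
\[
\sum_{j\notin\mathcal J}\pi_j\le8\eps,
\qquad
\sum_{j\in\mathcal J}\pi_j\log\kappa_j\le C+16\int f(y)\log\{1+\|y\|+f(y)\}\dd y<\infty.
\]
\end{lemma}

\begin{proof}
Let $U=\{g\le4f\}$ and $\mathcal J=\{j:\int_U\gamma_j\ge1/2\}$. By Lemma~\ref{lem:leak}, $\sum_{j\notin\mathcal J}\pi_j\le2\int_{U^c}g\le8\eps$.

Fix $j\in\mathcal J$ and write $Y=\mu_j+\Sigma_j^{1/2}W$, with $W$ standard normal. Apply Lemma~\ref{lem:smallball} to the projections of $Y$ on the direction of $\mu_j$ and on a top eigenvector of $\Sigma_j$. With probability at least $7/8$, we get $\max\{\|\mu_j\|,\overline\sigma_j\}\le16\|Y\|$. By Markov's inequality, $\|W\|^2\le8d$ with probability at least $7/8$, and on this event $\pi_j|\Sigma_j|^{-1/2}\le C\pi_j\gamma_j(Y)\le Cg(Y)$. Hence
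\[
\kappa_j\le C\{1+\|y\|+f(y)\}
\]
for all $y$ in a subset of $U$ of $\gamma_j$-probability at least $1/4$. Taking $C\ge1$, we obtain
\[
\log\kappa_j\le4\int_U\gamma_j(y)\log\big(C\{1+\|y\|+f(y)\}\big)\dd y.
\]
Multiply by $\pi_j$, sum over $\mathcal J$, and use $g\le4f$ on $U$.
\end{proof}

\subsection{Subtracting Gaussians from a density}

The next lemma is the main step of the construction. Subtracting a layer of Gaussians changes a function everywhere, but it has little effect on $\Delta$ at scales finer than that of the layer.

\begin{lemma}[Subtraction]\label{lem:subtract}
Let $u\ge0$ be integrable, and let $h(x)=\sum_za_ze^{-2t\|x-z\|^2}$ be a countable sum with $t>0$, $a_z\ge0$ and $h\le u/2$ almost everywhere. Then, for every $s\ge t$,
\[
\Delta(u-h;2s)\le\Delta(u;s)+C\sqrt{t/s}\int h\dd x.
\]
\end{lemma}

\begin{proof}
Fix $x$ and put $\tau=e^{s\|y-x\|^2}\ge1$. At almost every $y$,
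\[
(u-h)\tau^2-(u\tau-h)=(\tau-1)\{u\tau-h(\tau+1)\}\ge0,
\]
because $h\le u/2$. If $\|y-x\|\ge s^{-1/2}$, then $\tau\ge2$, and we have the better bound $(u-h)\tau^2\ge u\tau$. Taking essential infima gives
\[
T_{2s}(u-h)(x)\ge T_su(x)-h^*(x),
\qquad
h^*(x)=\sup_{\|y-x\|\le s^{-1/2}}h(y).
\]
Therefore $\Delta(u-h;2s)\le\Delta(u;s)+\int(h^*-h)\dd x$. Bound the supremum term by term and rescale by $\sqrt t$. With $\eta=\sqrt{t/s}\le1$, the mean value theorem gives
\[
\int(h^*-h)\dd x
\le\sum_za_zt^{-d/2}\int\Big(e^{-2(\|x\|-\eta)_+^2}-e^{-2\|x\|^2}\Big)\dd x
\le C\eta\int h\dd x.
\qedhere
\]
\end{proof}

\subsection{The meta theorem}

\begin{theorem}[Exact mixtures of small entropy]\label{thm:meta}
For every density $u$ and every $A\succ0$,
\[
\HH_0(u)\le\log|A|+\frac d2\log\big\{m_2(u)+\|A^{-1}\|^2\big\}+C\{1+\mathsf G_A(u)\}.
\]
\end{theorem}

\begin{proof}
Assume that the right-hand side is finite, and let $X$ have density $u$. It suffices to prove
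\begin{equation}\label{eq:metaI}
\HH_0(u)\le H(\lfloor X\rfloor)+C\{1+\mathsf G_{I_d}(u)\}.
\end{equation}
Indeed, the density $\tilde u$ of $AX$ has $\HH_0(\tilde u)=\HH_0(u)$ and $\mathsf G_{I_d}(\tilde u)=\mathsf G_A(u)$, and Lemma~\ref{lem:lattice} bounds $H(\lfloor AX\rfloor)$.

\emph{Construction.}
Put $t_k=8^k$, $u^{(0)}=u$ and $\Theta=\sup_x\sum_{n\in\mathbb Z^d}e^{-\|x-n\|^2}<\infty$. Given $u^{(k)}\ge0$, choose $\xi_k\in[0,1)^d$ so that the lattice $\Lambda_k=t_k^{-1/2}(\xi_k+\mathbb Z^d)$ satisfies
\[
t_k^{-d/2}\sum_{z\in\Lambda_k}T_{t_k}u^{(k)}(z)\ge\int T_{t_k}u^{(k)}\dd x.
\]
This is possible because the right-hand side is the average of the left-hand side over $\xi_k$. Define
\[
h_k(x)=\frac1{2\Theta}\sum_{z\in\Lambda_k}T_{t_k}u^{(k)}(z)\,e^{-2t_k\|x-z\|^2},
\qquad
u^{(k+1)}=u^{(k)}-h_k,
\qquad
\alpha_k=\int h_k\dd x.
\]
By \eqref{eq:bell}, almost everywhere,
\[
h_k(x)\le\frac{u^{(k)}(x)}{2\Theta}\sum_{z\in\Lambda_k}e^{-t_k\|x-z\|^2}\le\frac{u^{(k)}(x)}2.
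\]
So the recursion can continue, and $\sum_k\alpha_k\le1$. The choice of $\xi_k$ gives $\int T_{t_k}u^{(k)}\dd x\le C\alpha_k$, that is,
\begin{equation}\label{eq:resid}
\int u^{(k)}\dd x\le C\alpha_k+\Delta(u^{(k)};8^k).
\end{equation}

\emph{Exhaustion.}
Fix $k$. For $0\le j<k$, apply Lemma~\ref{lem:subtract} to $u^{(j)}$ and $h_j$, with $t=8^j$ and $s=4^k2^j\ge t$. This gives
\[
\Delta(u^{(j+1)};4^k2^{j+1})\le\Delta(u^{(j)};4^k2^j)+C2^{j-k}\alpha_j.
\]
Adding these inequalities, we obtain $\Delta(u^{(k)};8^k)\le\Delta(u;4^k)+C\sum_{j<k}2^{j-k}\alpha_j$. Insert this in \eqref{eq:resid} and sum over $k$:
\begin{equation}\label{eq:sumresid}
\sum_{k\ge0}\int u^{(k)}\dd x\le C+\mathsf G_{I_d}(u).
\end{equation}
In particular $\int u^{(k)}\to0$, so $u=\sum_kh_k$ almost everywhere. This is a countable Gaussian mixture.

\emph{Entropy.}
The label of this mixture is a pair $(K,N)$, where $K\ge0$ is the generation and $N\in\mathbb Z^d$ is the lattice site. We may take
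\[
X=t_K^{-1/2}(\xi_K+N+W/2),
\]
with $W$ standard normal and independent of $(K,N)$. Since $\mathbb P(K\ge k)=\int u^{(k)}$, \eqref{eq:sumresid} gives $\E K\le C+\mathsf G_{I_d}(u)$. Comparison with the distribution $(2^{-k-1})_{k\ge0}$ gives $H(K)\le(1+\E K)\log2$. The integer vector
\[
N'=N-\big\lfloor t_K^{1/2}\lfloor X\rfloor\big\rfloor
\]
satisfies $\|N'\|\le C(t_K^{1/2}+\|W\|)$. Lemma~\ref{lem:lattice}, applied conditionally on $K=k$, therefore gives $H(N'\mid K=k)\le C(1+k)$. The triple $(\lfloor X\rfloor,K,N')$ determines $(K,N)$, so
\[
H(K,N)\le H(\lfloor X\rfloor)+H(K)+H(N'\mid K)\le H(\lfloor X\rfloor)+C(1+\E K).
\]
This proves \eqref{eq:metaI}.
\end{proof}

We apply the theorem to a density $u$ obtained by raising $f$ to a Gaussian floor. The following lemma then returns us to finite mixtures.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $f\in\mathcal F_0$ and $\eps>0$, and let $u$ be a density with $f\le(1+\eps)u$ almost everywhere. Then $\HH_\eps(f)\le\HH_0(u)$.
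\end{lemma}

\begin{proof}
Suppose that $u=\sum_j\pi_j\gamma_j$ almost everywhere. For $0<\eta<1$, put
\[
g_m=(1-\eta)\sum_{j\le m}\pi_j\gamma_j+\Big(\eta+(1-\eta)\sum_{j>m}\pi_j\Big)\varphi.
\]
Merging weights does not increase entropy, so the weights of $g_m$ have entropy at most $H(\pi)+H((\eta,1-\eta))$. The function $\log(f/g_m)$ is at most $\log_+f-\log(\eta\varphi)$, which is integrable against $f$. By the reverse Fatou lemma,
\[
\limsup_{m\to\infty}\KL(f\|g_m)\le\int f\log\frac{f}{(1-\eta)u+\eta\varphi}\dd x\le\log\frac{1+\eps}{1-\eta}.
\]
The last quantity is less than $\eps$ for small $\eta$. Let $\eta\downarrow0$.
\end{proof}

\section{Classes on which the entropy cost is determined}\label{sec:classes}

We begin with targets whose erosion integral is finite, and deduce the characterisation of bounded cost. We then treat compactly supported and log-concave targets.

\subsection{The finite erosion class}

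\begin{definition}[Finite erosion class and tail functional]\label{def:erosion}
Let $\FEr$ be the class of densities $f$ with $m_2(f)<\infty$ and $\mathsf E(f)<\infty$. Put $b_\beta(x)=e^{-\beta(1+\|x\|^2)}$. For any density $f$ and $0\le\eps\le1$, define
\[
\beta_\eps(f)=\inf\Big\{\beta\ge1:\int(b_\beta-f)_+\dd x\le\eps\Big\}.
\]
\end{definition}

A finite infimum is attained, by dominated convergence. The number $\beta_0(f)$ is finite exactly when $f$ dominates a positive multiple of a Gaussian density almost everywhere. Since $\int b_\beta\dd x\le e^{d-\beta}$, we always have
\begin{equation}\label{eq:betamax}
\beta_\eps(f)\le d+\log(1/\eps).
\end{equation}

\begin{remark}\label{rem:holder}
The class $\FEr$ contains every H\"older continuous density with finite second moment. If the exponent is $a>0$, then $\omega_f(r)\le C_f(R^dr^a+R^{-2})$ for all $R>0$, so $\omega_f(r)\le C_fr^{2a/(d+2)}$. The class also allows jumps and zeros. For instance, the uniform density on a cube has $\omega_f(r)\le C_fr$.
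\end{remark}

\begin{lemma}\label{lem:LlogL}
$\FEr\subset\mathcal F_0$.
\end{lemma}

\begin{proof}
An essential infimum is at most an average, so
\begin{equation}\label{eq:frbound}
f_r\le V_d^{-1}r^{-d}.
\end{equation}
Hence $f(x)-f_r(x)\ge f(x)/2$ whenever $r^d\ge2/\{V_df(x)\}$. Integrating against $\mathrm dr/r$ and then in $x$ gives $\mathsf E(f)\ge(2d)^{-1}\int f\log_+(V_df/2)\dd x$.
\end{proof}

\begin{theorem}[The cost on the finite erosion class]\label{thm:erosion}
Let $f\in\FEr$. For every $0<\eps\le1$,
\[
\frac12\log\beta_\eps(f)-C_f\le\HH_\eps(f)\le\frac d2\log\beta_\eps(f)+C\{1+\mathsf E(f)+m_2(f)\}.
\]
The upper bound also holds for $\eps=0$. In particular, $\HH_\eps(f)=\frac12\log\beta_\eps(f)+O(1)$ as $\eps\downarrow0$ when $d=1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $\beta=\beta_\eps(f)$, which we may assume finite. Put $v=\max\{f,b_\beta\}$ and $u=v/\int v$. Then $1\le\int v\le1+\eps$, so $f\le(1+\eps)u$ and $m_2(u)\le m_2(f)+C$. Take $A=\sqrt\beta\,I_d$. We claim that
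\begin{equation}\label{eq:Gbound}
\mathsf G_A(u)\le\mathsf G_A(v)\le C\{1+\mathsf E(f)+m_2(f)\}.
\end{equation}
The upper bound then follows from Theorem~\ref{thm:meta} and Lemmas~\ref{lem:trunc} and~\ref{lem:LlogL}. When $\eps=0$, we have $u=f$ almost everywhere, and no truncation is needed.

To prove \eqref{eq:Gbound}, let $k\ge3$, $r=2^{-k/2}$ and $\|x\|^2\le2^{k-3}$. For almost every $y$ with $\|y-x\|<r$, we have $v(y)\ge f_r(x)$. If $\|y-x\|\ge r$, then $\|y\|^2\le2\|x\|^2+2\|y-x\|^2$ gives
\[
v(y)\,e^{4^k\beta\|y-x\|^2}
\ge\exp\Big(\beta\big\{(4^k-2)2^{-k}-1-2\|x\|^2\big\}\Big)
\ge\exp(2^{k-1}).
\]
By \eqref{eq:frbound}, this is at least $f_r(x)$ once $k\ge k_0(d)$. For such $k$ we thus have $T^A_{4^k}v\ge f_r$ on $\{\|x\|^2\le2^{k-3}\}$. Markov's inequality, \eqref{eq:maxenv} and \eqref{eq:gaussenv} now give
\[
\int(v-T^A_{4^k}v)\dd x\le\omega_f(2^{-k/2})+2^{3-k}m_2(f)+C4^{-k}.
\]
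Each term with $k<k_0$ is at most $2$. Since $\omega_f$ is nondecreasing, $\sum_{k\ge1}\omega_f(2^{-k/2})\le2\mathsf E(f)/\log2$. This proves \eqref{eq:Gbound}.

\emph{Lower bound.}
Let $g=\sum_j\pi_j\gamma_j$ satisfy $\KL(f\|g)\le\eps$. Since $\underline\sigma_j^{-1}\le\kappa_j^d/\pi_j$ by \eqref{eq:kappa},
\[
\frac{g(x)}2\ge\frac{\pi_j\gamma_j(x)}2
\ge c\,\pi_j\kappa_j^{-d}\exp\Big(-\frac{\|x\|^2+\kappa_j^2}{\underline\sigma_j^2}\Big)
\ge b_\beta(x)
\qquad\text{for }\beta=C\kappa_j^{2d+2}\pi_j^{-2}.
\]
By Lemma~\ref{lem:leak}, $\beta_\eps(f)$ is at most this value of $\beta$. Thus, for every $j$,
\[
\log(1/\pi_j)\ge\tfrac12\log\beta_\eps(f)-(d+1)\log\kappa_j-C.
\]
Multiply by $\pi_j$ and sum over the set $\mathcal J$ of Lemma~\ref{lem:typical}. This gives $H(\pi)\ge\frac12(1-8\eps)\log\beta_\eps(f)-C_f$. Finally, $\eps\log\beta_\eps(f)\le C$ by \eqref{eq:betamax}.
\end{proof}

\subsection{The class of bounded entropy cost}

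\begin{theorem}[Characterisation of bounded cost]\label{thm:bounded}
For any density $f$ on $\R^d$, the following are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\sup_{\eps>0}\HH_\eps(f)<\infty$;
\item $f\in\mathcal F_0$, and $f$ equals almost everywhere a finite or countable Gaussian mixture whose weights have finite entropy;
\item $f\in\FEr$, and $f$ dominates a positive multiple of a Gaussian density almost everywhere.
\end{enumerate}
When they hold, $\HH_\eps(f)\uparrow\HH_0(f)$ as $\eps\downarrow0$, and the infimum defining $\HH_0(f)$ is attained.
\end{theorem}

\begin{proof}
(c)$\Rightarrow$(b). Use Lemma~\ref{lem:LlogL} and the upper bound of Theorem~\ref{thm:erosion} with $\eps=0$.

(b)$\Rightarrow$(c). Let $f=\sum_j\pi_j\gamma_j$ with $H(\pi)<\infty$. Any one term is a Gaussian minorant. Since $f_r\ge\sum_j\pi_j(\gamma_j)_r$, we have $\mathsf E(f)\le\sum_j\pi_j\mathsf E(\gamma_j)$. The map $\Sigma_j^{-1/2}$ sends a ball of radius $r$ into a ball of radius $r/\underline\sigma_j$, so
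\[
\omega_{\gamma_j}(r)\le\omega_\varphi(r/\underline\sigma_j)\le\min\{1,Cr/\underline\sigma_j\}.
\]
Together with \eqref{eq:kappa}, this gives
\[
\mathsf E(\gamma_j)\le C+\log_+(1/\underline\sigma_j)\le C+\log(1/\pi_j)+d\log\kappa_j.
\]
Lemma~\ref{lem:typical} with $\eps=0$ shows that $\sum_j\pi_j\log\kappa_j<\infty$. Hence $\mathsf E(f)<\infty$.

(b)$\Rightarrow$(a). Lemma~\ref{lem:trunc} with $u=f$ gives $\HH_\eps(f)\le\HH_0(f)$ for all $\eps>0$.

(a)$\Rightarrow$(b). Some finite GMM $g$ has $\KL(f\|g)<\infty$. This implies $m_2(f)<\infty$, by \citet[Theorem~3.4]{Nguyen2026}. Also $\int f\log_+(g/f)\dd x\le1$, so
\[
\int f\log_+f\dd x\le\KL(f\|g)+1+\log_+\|g\|_\infty<\infty.
\]
Thus $f\in\mathcal F_0$.

Let $H^*=\sup_{\eps>0}\HH_\eps(f)$. Choose finite GMMs $g_n=\sum_j\pi_j^{(n)}\gamma_j^{(n)}$ with $\KL(f\|g_n)\le1/n$ and $H(\pi^{(n)})\le H^*+1/n$. By Pinsker's inequality, $g_n\to f$ in $\mathcal L^1$. Arrange the weights in nonincreasing order and pad them with zeros. Then $\pi_j^{(n)}\le1/j$, so
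\[
\sum_{j>m}\pi_j^{(n)}\le\frac{H^*+1}{\log m}\qquad(m\ge2).
\]
Along a subsequence, $\pi^{(n)}$ therefore converges in $\ell^1$ to a probability vector $\pi$. By Fatou's lemma, $H(\pi)\le H^*$.

Fix $j$ with $\pi_j>0$. For large $n$ we have $\gamma_j^{(n)}\le2g_n/\pi_j$, so these Gaussian densities are tight and uniformly integrable. Tightness bounds their means and covariance matrices. Uniform integrability bounds the determinants away from zero, because $\varphi(\cdot;\mu,\Sigma)$ has half of its mass on an ellipsoid of volume $C|\Sigma|^{1/2}$. By a diagonal argument, we may assume that $\gamma_j^{(n)}$ converges in $\mathcal L^1$ to a Gaussian density $\gamma_j$ for every such $j$. It follows that $f=\sum_{j:\pi_j>0}\pi_j\gamma_j$ almost everywhere, which is (b).

Finally, the last two implications give $\HH_0(f)\le H(\pi)\le H^*\le\HH_0(f)$. Since $\HH_\eps(f)$ is nonincreasing in $\eps>0$, the remaining assertions follow.
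\end{proof}

\begin{remark}
By Remark~\ref{rem:holder}, the cost is bounded for the Laplace and logistic densities and for Student densities with more than two degrees of freedom. Unequal covariances are essential here. If the components of each $g_n$ share one covariance matrix, the compactness argument shows that $f$ is a convolution with a Gaussian, and hence real analytic. With a common covariance, the Laplace density therefore has unbounded cost.
\end{remark}

\subsection{Compactly supported targets and targets with zeros}

\begin{theorem}[The iterated-logarithm law]\label{thm:compact}
Let $f\in\FEr$ and $0<\eps\le1/e$. Then
\[
\HH_\eps(f)\le\frac d2\log\log\frac1\eps+C_f.
\]
If $f$ has compact support, or if $d=1$ and $f$ vanishes on a set of positive measure, then also
\[
\HH_\eps(f)\ge\frac d2\log\log\frac1\eps-C_f.
\]
\end{theorem}

\begin{proof}
Put $L=\log(1/\eps)\ge1$. The upper bound follows from Theorem~\ref{thm:erosion} and \eqref{eq:betamax}.

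Suppose that $f$ vanishes on a set $U\subset B_R$ of positive measure, in any dimension. Then $\lambda(U)e^{-\beta_\eps(f)(1+R^2)}\le\eps$. Since $\beta_\eps(f)\ge1$, this and \eqref{eq:betamax} give
\begin{equation}\label{eq:zeros}
|\log\beta_\eps(f)-\log L|\le C_f.
\end{equation}
For $d=1$, the lower bound now follows from Theorem~\ref{thm:erosion}.

Suppose next that $f$ vanishes outside $B_R$, where $R\ge1$. We may assume that $L$ is large, because the cost is nonnegative. Let $g=\sum_j\pi_j\gamma_j$ satisfy $\KL(f\|g)\le\eps$. Project $\gamma_j$ on a top eigenvector of $\Sigma_j$, with the sign chosen to make the projected mean nonnegative. By Lemma~\ref{lem:leak}, with $W_1$ a standard normal variable,
\[
2\eps\ge\pi_j\int_{B_R^c}\gamma_j\dd x\ge\pi_j\,\mathbb P(W_1>R/\overline\sigma_j)\ge c\,\pi_je^{-R^2/\overline\sigma_j^2}.
\]
If $\pi_j\ge\sqrt\eps$, this forces $R^2/\overline\sigma_j^2\ge L/4$, and \eqref{eq:kappa} gives $\pi_j\le\kappa_j(2R)^dL^{-d/2}$. Otherwise $\pi_j<e^{-L/2}\le CL^{-d/2}$. In both cases,
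\[
\log(1/\pi_j)\ge\tfrac d2\log L-\log\kappa_j-C_f.
\]
Summing with weights $\pi_j$ over the set $\mathcal J$ of Lemma~\ref{lem:typical} gives $H(\pi)\ge\frac d2(1-8\eps)\log L-C_f$. The term $\eps\log L$ is bounded.
\end{proof}

\begin{remark}
\citet[Proposition~5.1]{Nguyen2026} separates the countable-scale class from the fixed-scale class by the uniform density $f_\star$ on $\bigcup_{n\ge1}[n^2,n^2+n^{-6}]$. This density has finite second moment and $\omega_{f_\star}(r)\le\sum_n\min\{n^{-6},2r\}\le Cr^{5/6}$. Hence $\HH_\eps(f_\star)=\frac12\log\log(1/\eps)+O(1)$, as for a single interval.
\end{remark}

\subsection{The log-concave class}

Let $f$ be a log-concave density. We use its upper semicontinuous version and translate it to have mean zero.

\begin{definition}\label{def:body}
For $t\ge1$ and $0<\eps\le1/e$, define the symmetric convex bodies
\[
D_t=\big\{x:\min\{f(x),f(-x)\}\ge e^{-t}f(0)\big\},
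\qquad
D(\eps)=\bigcap_{1\le t\le\log(1/\eps)}t^{-1/2}D_t,
\]
and put
\[
w_\eps(f)=\sup\Big\{w>0:\int(w\gamma-f)_+\dd x\le\eps\ \text{for some Gaussian density }\gamma\Big\}.
\]
\end{definition}

With $\eps=0$, the number $1-w_\eps(f)$ would be the mixture index of fit of \citet{RudasCloggLindsay1994} for the Gaussian model.

\begin{theorem}[The cost of a log-concave target]\label{thm:logconcave}
There is a constant $C$, depending only on $d$, such that every log-concave density $f$ with mean zero and every $0<\eps\le1/e$ satisfy
\[
\Big|\HH_\eps(f)-\log\frac1{f(0)\,\lambda(D(\eps))}\Big|\le C
\qquad\text{and}\qquad
\Big|\HH_\eps(f)-\log\frac1{w_\eps(f)}\Big|\le C.
\]
\end{theorem}

\begin{proof}
All three quantities are invariant under invertible linear maps, so we may assume that $f$ has covariance $I_d$. Put $L=\log(1/\eps)\ge1$ and $D=D(\eps)$. By Lemma~\ref{lem:isotropic}, $f\in\mathcal F_0$, $c\le f(0)\le\|f\|_\infty\le C$ and $D_1\subset B_C$. That lemma and log-concavity along rays also give $r_0=r_0(d)>0$ with $f\ge e^{-1/4}f(0)$ on $B_{r_0}$. Hence
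\begin{equation}\label{eq:Dballs}
B_{r_0/\sqrt L}\subset D\subset B_C.
\end{equation}
By Lemma~\ref{lem:leak}, every weight of a mixture with $\KL(f\|g)\le\eps$ is at most $2w_\eps(f)$. So $\HH_\eps(f)\ge-\log\{2w_\eps(f)\}$, and it remains to prove
\begin{equation}\label{eq:twoclaims}
\HH_\eps(f)\le-\log\lambda(D)+C
\qquad\text{and}\qquad
w_\eps(f)\le C\lambda(D).
\end{equation}

\emph{The first inequality.}
Let $\{x:\|Ax\|\le1\}\subset D$ be the ellipsoid given by Theorem~\ref{thm:john}. Then $\log|A|\le-\log\lambda(D)+C$, and $\|A^{-1}\|\le C$ by \eqref{eq:Dballs}. Taking $t=\max\{1,\|Az\|^2\}$ in Definition~\ref{def:body} shows that
\begin{equation}\label{eq:centralbell}
f(z)\ge f(0)\,e^{-1-\|Az\|^2}\qquad\text{whenever }\|Az\|^2\le L.
\end{equation}
Put $v=\max\{f,\eps\varphi\}$ and $u=v/\int v$, so that $f\le(1+\eps)u$ and $m_2(u)\le2d$. By Theorem~\ref{thm:meta} and Lemma~\ref{lem:trunc}, it is enough to show that $\mathsf G_A(v)\le C$.

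For $k\ge1$, put $\delta=2^{-k/2}$ and
\[
q(x)=f\Big(\frac x{1-\delta}\Big)^{1-\delta}\Big(\frac{f(0)}e\Big)^{\delta}.
\]
If $\|Az\|^2\le\delta^2L$, then log-concavity and \eqref{eq:centralbell} give
\begin{equation}\label{eq:near}
f(x+z)\ge f\Big(\frac x{1-\delta}\Big)^{1-\delta}f\Big(\frac z\delta\Big)^\delta
\ge q(x)\,e^{-\|Az\|^2/\delta}\ge q(x)\,e^{-4^k\|Az\|^2}.
\end{equation}
In particular $q\le f$. Moreover,
\[
\int q\dd x\ge(1-\delta)^d\Big(\frac{f(0)}{e\|f\|_\infty}\Big)^\delta\ge1-C\delta.
\]
Now let $\|Az\|^2>\delta^2L$ and $\|x\|^2\le2^{k-2}$. For $k\ge k_0(d)$, we have $4^k-\|A^{-1}\|^2\ge4^k/2$ and
\begin{align*}
\eps\varphi(x+z)\,e^{4^k\|Az\|^2}
&\ge c\exp\big\{-L-\|x\|^2+(4^k-\|A^{-1}\|^2)\|Az\|^2\big\}\\
&\ge c\exp\big\{(2^{k-1}-1)L-2^{k-2}\big\}\ge\|f\|_\infty\ge q(x).
\end{align*}
Together with \eqref{eq:near}, this shows that $T^A_{4^k}v\ge q$ on $\{\|x\|^2\le2^{k-2}\}$. Also $T^A_s\varphi\ge T_{s/\|A^{-1}\|^2}\varphi$. By Markov's inequality, \eqref{eq:maxenv} and \eqref{eq:gaussenv},
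\[
\int(v-T^A_{4^k}v)\dd x\le C2^{-k/2}+d\,2^{2-k}+C4^{-k}\qquad(k\ge k_0).
\]
Each earlier term is at most $2$, so $\mathsf G_A(v)\le C$.

\emph{The second inequality.}
Suppose that $\int(w\gamma-f)_+\dd x\le\eps$, where $\gamma=\varphi(\cdot;\mu,S^2)$ and $S\succ0$. Put $a=w\gamma(\mu)=(2\pi)^{-d/2}w/|S|$. We first turn the integral bound into a pointwise one. Let $x=\mu+Sz$. The convex set $\{f>f(x)\}$ does not contain $x$, so $f\le f(x)$ on an open half-space with $x$ on its boundary. This half-space contains half of the ellipsoid $x+SB_1$, on which $w\gamma\ge ae^{-1-\|z\|^2}$. Hence $\eps\ge\frac12V_d|S|\{ae^{-1-\|z\|^2}-f(x)\}$, that is,
\[
f(\mu+Sz)\ge a\big(e^{-1-\|z\|^2}-M\eps/w\big),
\qquad M=2(2\pi)^{d/2}/V_d.
\]
If $w\le2eM\sqrt\eps$, then $w\le CL^{-d/2}\le C\lambda(D)$ by \eqref{eq:Dballs}, as required. Otherwise,
\begin{equation}\label{eq:offcentre}
f(\mu+Sz)\ge\frac a{2e}\,e^{-\|z\|^2}\qquad\text{whenever }\|z\|^2\le L/2.
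\end{equation}

We next move this bound to the origin. Put $\ell=1+\log_+(1/a)$. The case $z=0$ of \eqref{eq:offcentre} and Lemma~\ref{lem:isotropic} give $a\le C$ and $\|\mu\|\le C\ell$. We can therefore choose $c_1=c_1(d)>0$ so that $\eta=c_1/\ell$ satisfies
\[
\eta\le\tfrac12,\qquad2\eta\|\mu\|\le r_0,\qquad\eta\log\{2ef(0)/a\}\le\tfrac14.
\]
Write $\eta Sz=\eta(\mu+Sz)+(1-\eta)x_0$, where $x_0=-\eta\mu/(1-\eta)\in B_{r_0}$. For $1\le t\le L$ and $\|z\|^2\le t/2$, log-concavity and \eqref{eq:offcentre} give
\[
\log\frac{f(\eta Sz)}{f(0)}\ge-\frac14-\eta\|z\|^2-\frac14\ge-t.
\]
The same holds for $-z$. Thus $2^{-1/2}\eta SB_1\subset D$, and
\[
\lambda(D)\ge c\,\ell^{-d}|S|\ge\frac{c\,w}{a\ell^d}\ge c\,w,
\]
because $a\{1+\log_+(1/a)\}^d$ is bounded for $0<a\le C$. This proves \eqref{eq:twoclaims}.
\end{proof}

\begin{corollary}\label{cor:examples}
The following hold for $0<\eps\le1/e$, with errors bounded by a constant that depends only on $d$.
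\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $f$ is uniform on a convex body, then $\HH_\eps(f)=\frac d2\log\log(1/\eps)+O(1)$.
\item If $f(x)\propto\exp(-\sum_i|x_i|^{p_i})$ with $p_i\ge1$, then $\HH_\eps(f)=\sum_i(\frac12-\frac1{p_i})_+\log\log(1/\eps)+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $L=\log(1/\eps)$. In (i), $D_t=D_1$ for all $t$, so $D(\eps)=L^{-1/2}D_1$. When $f$ has mean zero and covariance $I_d$, we have $c\le f(0)\le C$ and $B_{r_0}\subset D_1\subset B_C$.

In (ii), $f(0)=\prod_i\{2\Gamma(1+1/p_i)\}^{-1}\in[c,C]$, and $d^{-1}Q_t\subset D_t\subset Q_t$ for the box $Q_t=\prod_i[-t^{1/p_i},t^{1/p_i}]$. The box $\bigcap_{1\le t\le L}t^{-1/2}Q_t$ has half-widths $L^{-(1/2-1/p_i)_+}$. Theorem~\ref{thm:logconcave} gives both claims.
\end{proof}

\begin{remark}
The lower bound in Theorem~\ref{thm:logconcave} uses only the largest weight. The theorem therefore remains true if $H$ in \eqref{eq:cost} is replaced by a R\'enyi entropy of any order in $[1,\infty]$.
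\end{remark}

\section{Counterexamples}\label{sec:counter}

The two results of this section mark the limits of Theorem~\ref{thm:erosion}. The first shows that, for $d\ge2$, the gap between its bounds cannot be narrowed in terms of the order of $\beta_\eps$. The second shows that its upper bound fails without the erosion condition.

\begin{proposition}\label{prop:sharp}
For each $k\in\{1,\dots,d\}$, there is $f\in\FEr$ such that, as $\eps\downarrow0$,
\[
\log\beta_\eps(f)=\log\log\frac1\eps+O(1)
\qquad\text{and}\qquad
\HH_\eps(f)=\frac k2\log\log\frac1\eps+O(1).
\]
\end{proposition}

\begin{proof}
Let $f$ be the product of the uniform density on $[-1,1]^k$ and the standard normal density on $\R^{d-k}$. Then $f_r$ is at least the product of the envelopes of the two factors, so $\omega_f(r)\le Cr$ and $f\in\FEr$. The first identity is \eqref{eq:zeros}. The set $D_t$ is the product of $[-1,1]^k$ and a ball of radius $\sqrt{2t}$. Hence $\lambda(D(\eps))$ is a constant multiple of $\{\log(1/\eps)\}^{-k/2}$, and Theorem~\ref{thm:logconcave} gives the second identity.
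\end{proof}

\begin{proposition}\label{prop:fast}
Let $\psi:(0,1)\to(0,\infty)$ be any nonincreasing function. There is a continuous density $f$ on $\R$ with $\varphi/2\le f\le3\varphi/2$ such that
\[
\psi(\eps)\le\HH_\eps(f)<\infty\qquad\text{for all }0<\eps\le2^{-11}.
\]
\end{proposition}

\begin{proof}
For $n\ge2$, put $\eps_n=2^{-2n-7}$, and let $N_n\ge2n+8$ be numbers to be chosen below. Define
\[
f(x)=\varphi(x)\Big(1+\sum_{n\ge2}2^{-n}\sin(N_nx)\Big).
\]
This is a continuous density between $\varphi/2$ and $3\varphi/2$. Every continuous, strictly positive density in $\mathcal F_0$ is KL-approximable by finite GMMs \citep[Theorem~4.2]{Nguyen2026}, so $\HH_\eps(f)<\infty$. We have
\[
\int f(x)\sin(N_nx)\dd x=\sum_{m\ge2}2^{-m-1}\Big(e^{-(N_n-N_m)^2/2}-e^{-(N_n+N_m)^2/2}\Big)\ge2^{-n-2},
\]
since all terms are nonnegative and the term $m=n$ already gives the bound.

Let $g=\sum_j\pi_j\varphi(\cdot;\mu_j,\sigma_j^2)$ satisfy $\KL(f\|g)\le\eps_n$. Pinsker's inequality gives $\int|f-g|\dd x\le2^{-n-3}$, so
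\[
\sum_j\pi_je^{-\sigma_j^2N_n^2/2}\ge\int g(x)\sin(N_nx)\dd x\ge2^{-n-3}.
\]
Since $e^{-N_n/2}\le2^{-n-4}$, the components with $\sigma_j\le N_n^{-1/2}$ have total weight at least $2^{-n-4}$. As $8\eps_n\le2^{-n-5}$, those that also belong to the set $\mathcal J$ of Lemma~\ref{lem:typical} have total weight at least $2^{-n-5}$. By \eqref{eq:kappa}, each of them satisfies $\log(1/\pi_j)\ge\frac12\log N_n-\log\kappa_j$. Hence
\[
\HH_{\eps_n}(f)\ge2^{-n-6}\log N_n-C.
\]
The constant does not depend on the sequence $(N_m)$, because $f\le3\varphi/2$. Choose $N_n$ so that the right-hand side is at least $\psi(\eps_{n+1})$. For $\eps_{n+1}<\eps\le\eps_n$, monotonicity gives $\HH_\eps(f)\ge\HH_{\eps_n}(f)\ge\psi(\eps)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a target with finite second moment, there are exactly two obstructions to KL approximation with a bounded effective number of Gaussian components: an infinite erosion integral, and the absence of a Gaussian minorant. The first can make the entropy cost grow at any rate. The second, on its own, costs at most $\frac d2\log\log(1/\eps)+O(1)$. We have determined the cost up to an additive constant for all log-concave targets, and for all targets in $\FEr$ that are univariate or compactly supported.

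Three questions remain open. For a general $f\in\FEr$ with $d\ge2$, our bounds differ by a factor $d$, and Proposition~\ref{prop:sharp} indicates that an exact formula must take the direction of the tails into account. We have not optimised the dependence on $d$ in Theorem~\ref{thm:logconcave}, and we do not know whether the error there can be taken linear in $d$. Finally, we do not know whether $\HH_\eps(f)-\frac12\log\log(1/\eps)$ converges when $f$ is uniform on an interval.

\appendix

\section{Auxiliary results}\label{app}

\begin{lemma}[Entropy of a quantised vector]\label{lem:lattice}
If $X$ is a random vector in $\R^d$ with finite second moment and $A\succ0$, then
\[
H(\lfloor AX\rfloor)\le\log|A|+\frac d2\log\big(\E\|X\|^2+\|A^{-1}\|^2\big)+C.
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1)^d$ and independent of $X$. Then $H(\lfloor AX\rfloor)$ is the differential entropy of $\lfloor AX\rfloor+U$. This equals $\log|A|$ plus the differential entropy of $X'=A^{-1}(\lfloor AX\rfloor+U)$. By the Gaussian maximum-entropy inequality, the latter is at most $\frac d2\log(2\pi e\,\E\|X'\|^2/d)$. Finally, $\|X'-X\|\le\sqrt d\,\|A^{-1}\|$.
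\end{proof}

\begin{lemma}[Small values of a normal variable]\label{lem:smallball}
If $\xi\sim\mathrm N(m,\sigma^2)$ and $M=\max\{|m|,\sigma\}$, then $\mathbb P(|\xi|\le M/16)\le1/16$.
\end{lemma}

\begin{proof}
It is enough to bound the density of $\xi$ by $1/(2M)$ on $[-M/2,M/2]$. This is clear if $M=\sigma$. If $M=|m|$, the density there is at most $M^{-1}(2\pi)^{-1/2}te^{-t^2/8}$ with $t=|m|/\sigma$, and $(2\pi)^{-1/2}te^{-t^2/8}\le2(2\pi e)^{-1/2}<1/2$.
\end{proof}

\begin{lemma}[Isotropic log-concave densities]\label{lem:isotropic}
There are $c,C>0$, depending only on $d$, such that every upper semicontinuous log-concave density $f$ with mean zero and covariance $I_d$ satisfies $f(x)\le Ce^{-c\|x\|}$ on $\R^d$ and $f\ge c$ on $B_c$.
\end{lemma}

\begin{theorem}[John's theorem]\label{thm:john}
For every origin-symmetric convex body $D\subset\R^d$, there is $A\succ0$ such that $\{x:\|Ax\|\le1\}\subset D\subset\{x:\|Ax\|\le\sqrt d\}$.
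\end{theorem}

\begin{remark}
The argument for Lemma~\ref{lem:lattice} is standard; see \citet[Chapter~8]{CoverThomas2006}. For Lemma~\ref{lem:isotropic}, see \citet[Theorem~2]{KimSamworth2016} and \citet[Section~5]{LovaszVempala2007}. Theorem~\ref{thm:john} is due to \citet{John1948}.
\end{remark}

\end{document}
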